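# How Different May the Two Dual Kernels Be? A Sharp Compatibility Threshold for the Triple-Bregman Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple-Bregman balanced primal-dual algorithm (TBDA) of Yu and He updates the dual variable twice per iteration, with two Bregman kernels that may differ. However, its convergence theory rests on an inequality assumed along the iterates, which has been verified only for three Euclidean kernels. In this paper, we ask how the two dual kernels must be related. For smooth strongly convex kernels, we find the exact worst-case threshold for the ratio between the strong convexity of the correction term and the smoothness of the prediction term. It is an explicit function of the extrapolation parameter and two condition numbers. Above the threshold, the TBDA converges under an explicit step size condition, with an $O(1/N)$ ergodic rate. At or below it, we construct fixed $C^\infty$ kernels for which the TBDA has attracting periodic orbits on a planar bilinear problem, for arbitrarily small primal step sizes. We also obtain the exact amount of extrapolation needed by the Bregman primal-dual hybrid gradient method.

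## 1. Introduction

We consider the convex-concave saddle point problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathscr L(x,y):=f(x)+\langle Ax,y\rangle-g(y), \tag{1.1}
$$
where $A$ is linear and $f,g$ are proper closed convex functions, into which any constraints are absorbed. We assume throughout that a saddle point exists.

A standard solver for (1.1) is the primal-dual hybrid gradient (PDHG) method [3], which alternates two proximal steps and extrapolates the primal variable with a parameter $\sigma$. Its Bregman version was analyzed for $\sigma=1$ in [4]. With Euclidean proximal terms, convergence is known for $\sigma>1/2$ [1] and for $0<\sigma\le1/2$ [13]. For $\sigma=0$ and Bregman proximal terms, one obtains alternating mirror descent. Wibisono, Tao and Piliouras [14] showed that its modified energy drifts by the asymmetry of the Bregman distances; see [10] for recent regret bounds.

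When the dual subproblem is cheap, one can afford to solve it twice, as in [5, 8]. These methods use the same proximal term in both dual steps. Yu and He [15] removed this restriction. Their TBDA uses a term $\gamma\mathscr B_\phi$ to predict the dual variable, a term $\mu\mathscr B_\psi$ to update the primal variable, and a term $\tau\mathscr B_\varphi$ to correct the dual variable. Their convergence theorem [15, Theorem 3.2] assumes an inequality that couples the three distances along the generated sequence. They verify it when all kernels equal $\frac12\|\cdot\|^2$ and $\tau/\gamma>1/2$ [15, Remark 3.3]. This leaves a basic question: *can the two dual kernels be chosen independently, at least if the primal step size $1/\mu$ is small?*

In this paper, we show that in general they cannot, and we determine how much compatibility is needed. Normalize the kernels to be $1$-strongly convex, and let $\chi_1$, $\chi_2$ and $\ell$ be Lipschitz constants of $\nabla\psi$, $\nabla\varphi$ and $\nabla\phi$, respectively. Define
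$$
\theta:=\frac{\tau}{\ell\gamma},\qquad
\kappa:=\max\Big\{0,\ 1-\sigma-\frac1{1+\sqrt{\chi_1}}\Big\},\qquad
\theta^\star:=\frac12\Big(\kappa^2-\frac{(1-\kappa)^2}{\chi_2}\Big). \tag{1.2}
$$
We prove that a sufficiently large $\mu$ guarantees convergence for all such kernels **if and only if $\theta>\theta^\star$**. Thus the required relation between the dual kernels depends also on the primal kernel. It disappears when $\sigma\ge1$, and when $\psi$ and $\varphi$ are quadratic. In particular, the restriction $\tau/\gamma>1/2$ is unnecessary in the Euclidean setting where it was derived. On the other hand, $1/2$ is exactly the supremum of $\theta^\star$ over all condition numbers and all $\sigma\ge0$.

Our convergence proof starts from the energy estimate of [15]. It also tests each subgradient at the next iterate, as was done for the Euclidean PDHG method in [1, 13]. Our counterexamples adapt the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut [6] for the heavy-ball method, including their use of locally quadratic pieces and mollification. Here the nonlinearity is placed in the kernels, and the period tends to infinity with $\mu$.

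Section 2 collects notation and an inequality for Bregman distances. Section 3 states the main theorem and proves convergence above the threshold. Section 4 constructs the periodic orbits. Section 5 discusses some special cases, and Section 6 concludes.

## 2. Preliminaries

The Bregman distance of a differentiable convex function $h$ is
$$\mathscr B_h(a,b):=h(a)-h(b)-\langle\nabla h(b),a-b\rangle .$$
It satisfies the three-point identity
$$
\langle\nabla h(b)-\nabla h(a),x-b\rangle=\mathscr B_h(x,a)-\mathscr B_h(x,b)-\mathscr B_h(b,a). \tag{2.1}
$$

**Definition 2.1.** For $\chi\in[1,\infty]$, the class $\mathcal K(\chi)$ consists of the real-valued differentiable functions $h$ such that $h-\frac12\|\cdot\|^2$ is convex and $\nabla h$ is $\chi$-Lipschitz. The last requirement is void for $\chi=\infty$.

We use the conventions $1/\infty=0$ and $\infty\cdot0=0$. Let $h\in\mathcal K(\chi)$, $d=b-a$ and $d^*=\nabla h(b)-\nabla h(a)$. Strong convexity and the standard inequalities for smooth convex functions [11, Theorem 2.1.5], applied to $h$ and $h-\frac12\|\cdot\|^2$, give
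$$
\langle d^*,d\rangle\ge\max\Big\{\|d\|^2,\frac{\|d^*\|^2}{\chi}\Big\},\qquad
\mathscr B_h(b,a)\ge\frac{\|d\|^2}2+\frac{\|d^*-d\|^2}{2(\chi-1)}. \tag{2.2}
$$
For $\chi=1$ we have $d^*=d$, and the last term is omitted. For $\lambda\in[0,1]$, put
$$
c_\chi(\lambda):=(1-\lambda)^2-\chi\lambda^2,\qquad
\mathcal R_h^\lambda(b,a):=\mathscr B_h(b,a)-\frac{1-\lambda}2\|b-a\|^2 .
$$
Then $0\le\mathcal R^\lambda_h\le\mathscr B_h$. For finite $\chi$, we have $c_\chi(\lambda)>0$ exactly when $\lambda<1/(1+\sqrt\chi)$.

**Lemma 2.2.** *Let $h\in\mathcal K(\chi)$ and $\lambda\in[0,1]$, with $\lambda=0$ if $\chi=\infty$. For all $a_0,a_1,a_2$,*
$$
\lambda\langle\nabla h(a_1)-\nabla h(a_0),a_2-a_1\rangle-\mathscr B_h(a_2,a_1)
\le\mathcal R_h^\lambda(a_1,a_0)-\mathcal R_h^\lambda(a_2,a_1)-\frac{c_\chi(\lambda)}2\|a_2-a_1\|^2 .
$$

*Proof.* For $\lambda=0$, the assertion is $\mathcal R^0_h(a_1,a_0)\ge0$. Otherwise, let $d=a_1-a_0$, $d^+=a_2-a_1$ and $r=\nabla h(a_1)-\nabla h(a_0)-d$. By Young's inequality and (2.2),
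$$
\begin{aligned}
\lambda\langle d+r,d^+\rangle
&\le\frac\lambda2\big(\|d\|^2+\|d^+\|^2\big)+\frac{\|r\|^2}{2(\chi-1)}+\frac{(\chi-1)\lambda^2}2\|d^+\|^2\\
&\le\mathcal R^\lambda_h(a_1,a_0)+\frac{\lambda+(\chi-1)\lambda^2}2\|d^+\|^2 .
\end{aligned}
$$
Now subtract $\mathscr B_h(a_2,a_1)=\mathcal R^\lambda_h(a_2,a_1)+\frac{1-\lambda}2\|d^+\|^2$. ∎

Given a saddle point $(\hat x,\hat y)$, we write, as in [15],
$$
\mathcal P(x):=f(x)-f(\hat x)+\langle x-\hat x,A^\top\hat y\rangle,\qquad
\mathcal D(y):=g(y)-g(\hat y)-\langle y-\hat y,A\hat x\rangle .
$$
These functions are convex and nonnegative, and they vanish at $\hat x$ and $\hat y$, respectively. The primal-dual gap is $\mathcal G(x,y):=\mathcal P(x)+\mathcal D(y)$.

We also use the Poincaré–Miranda theorem [9]. It states that two continuous real functions on a rectangle have a common zero if the first is $\ge0$ on the left edge and $\le0$ on the right edge, and the second is $\ge0$ on the bottom edge and $\le0$ on the top edge.

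## 3. The TBDA with Independent Kernels

### 3.1. Algorithmic framework and main result

We first recall the method of [15].

> **Algorithm 1 (TBDA).** Choose $(x^0,y^0)$, $\sigma\ge0$ and $\gamma,\mu,\tau>0$. For $k=0,1,\dots$, compute
> $$
> \begin{aligned}
> \tilde y^{k+1}&=\arg\min_y\{g(y)-\langle Ax^k,y\rangle+\gamma\mathscr B_\phi(y,y^k)\},\\
> x^{k+1}&=\arg\min_x\{f(x)+\langle Ax,\tilde y^{k+1}\rangle+\mu\mathscr B_\psi(x,x^k)\},\\
> \bar x^{k+1}&=x^{k+1}+\sigma(x^{k+1}-x^k),\\
> y^{k+1}&=\arg\min_y\{g(y)-\langle A\bar x^{k+1},y\rangle+\tau\mathscr B_\varphi(y,y^k)\}.
> \end{aligned}
> $$

Our only assumption on the kernels is
$$
\psi\in\mathcal K(\chi_1),\qquad\varphi\in\mathcal K(\chi_2),\qquad\phi\in\mathcal K(\ell). \tag{3.1}
$$
Other strong convexity moduli can be absorbed into $\mu,\tau,\gamma$. Under (3.1), each subproblem has a unique solution.

**Theorem 3.1.** *Let $\chi_1,\chi_2,\ell\in[1,\infty)$, $\sigma\ge0$ and $\gamma,\tau>0$, and define $\theta,\theta^\star$ by (1.2).*

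*(i) If $\theta>\theta^\star$, there is an explicit constant $\Lambda$, depending only on these six numbers, with the following property. For every problem (1.1), all kernels satisfying (3.1) and every $\mu>\Lambda\|A\|^2$, Algorithm 1 converges to a saddle point from every starting point, with an $O(1/N)$ ergodic gap.*

*(ii) If $\theta\le\theta^\star$, there are $C^\infty$ kernels on $\mathbb R^2$ satisfying (3.1) and an unbounded open set $\Omega\subset(0,\infty)$ with the following property. For every $\mu\in\Omega$, Algorithm 1 applied to*
$$
\min_{x\in\mathbb R^2}\max_{y\in\mathbb R^2}\ \langle x,y\rangle \tag{3.2}
$$
*has a nonconstant periodic orbit that attracts a nonempty open set of starting points. If $\theta<\theta^\star$, then $\Omega$ can be chosen to contain all sufficiently large $\mu$.*

Note that the kernels in (ii) do not depend on $\mu$. We prove (i) below and (ii) in Section 4.

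### 3.2. Convergence analysis

In this subsection, $\chi_1,\chi_2,\ell$ may be infinite. Fix a saddle point $(\hat x,\hat y)$ and put
$$
\begin{gathered}
d_k:=x^{k+1}-x^k,\qquad e_k:=y^{k+1}-y^k,\qquad q_k:=\tilde y^{k+1}-y^k,\\
w_k:=A(x^k-\hat x),\qquad\xi_k:=\gamma\big(\nabla\phi(\tilde y^{k+1})-\nabla\phi(y^k)\big).
\end{gathered}
$$
The optimality conditions of the three subproblems read
$$
\begin{aligned}
&w_k-\xi_k\in\partial\mathcal D(\tilde y^{k+1}),\\
&v_{k+1}:=-A^\top(\tilde y^{k+1}-\hat y)-\mu\big(\nabla\psi(x^{k+1})-\nabla\psi(x^k)\big)\in\partial\mathcal P(x^{k+1}),\\
&u_{k+1}:=w_{k+1}+\sigma Ad_k-\tau\big(\nabla\varphi(y^{k+1})-\nabla\varphi(y^k)\big)\in\partial\mathcal D(y^{k+1}).
\end{aligned} \tag{3.3}
$$
We abbreviate $P_k=\mathcal P(x^k)$, $D_k=\mathcal D(y^k)$ and $\tilde D_k=\mathcal D(\tilde y^k)$, which are finite for $k\ge1$. We also set
$$
\begin{aligned}
E_k&:=\mu\mathscr B_\psi(\hat x,x^k)+\tau\mathscr B_\varphi(\hat y,y^k),& C_k&:=\langle w_k,y^k-\hat y\rangle,\\
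S_k&:=D_k-\tilde D_{k+1}+\langle w_k-\xi_k,q_k\rangle,& W_k&:=\langle w_k,e_k\rangle .
\end{aligned}
$$
The first inclusion in (3.3) gives $S_k\ge0$. With the notation $\Delta C_k:=C_{k+1}-C_k$, we have
$$
\langle Ad_k,y^{k+1}-\hat y\rangle=\Delta C_k-W_k. \tag{3.4}
$$

**Lemma 3.2.** *For $k\ge1$,*
$$
\begin{aligned}
\Delta(E-\sigma C+D)_k+P_{k+1}+\tilde D_{k+1}
\le{}&(1-\sigma)W_k-S_k-\langle\xi_k,q_k\rangle+\langle Ad_k,e_k-q_k\rangle\\
&-\mu\mathscr B_\psi(x^{k+1},x^k)-\tau\mathscr B_\varphi(y^{k+1},y^k).
\end{aligned} \tag{3.5}
$$

*Proof.* By (3.3), $P_{k+1}\le\langle v_{k+1},x^{k+1}-\hat x\rangle$ and $D_{k+1}\le\langle u_{k+1},y^{k+1}-\hat y\rangle$. Adding these inequalities and using (2.1) yields
$$
\begin{aligned}
&\Delta E_k+P_{k+1}+D_{k+1}+\mu\mathscr B_\psi(x^{k+1},x^k)+\tau\mathscr B_\varphi(y^{k+1},y^k)\\
&\qquad\le\langle w_k+Ad_k,e_k-q_k\rangle+\sigma\langle Ad_k,y^{k+1}-\hat y\rangle .
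\end{aligned}
$$
Substitute (3.4) and $\langle w_k,q_k\rangle=S_k+\langle\xi_k,q_k\rangle+\tilde D_{k+1}-D_k$. ∎

The difficult term in (3.5) is $W_k$, which is only of first order in the increments. Each subproblem provides an upper bound for it.

**Lemma 3.3.** *For $k\ge1$,*
$$
W_k\le\Delta(P+C)_k+\mu\langle\nabla\psi(x^k)-\nabla\psi(x^{k-1}),d_k\rangle-\langle Ad_k,e_k+e_{k-1}-q_{k-1}\rangle, \tag{3.6}
$$
$$
W_k\le\Delta D_k+\tau\langle\nabla\varphi(y^k)-\nabla\varphi(y^{k-1}),e_k\rangle-\sigma\langle Ad_{k-1},e_k\rangle, \tag{3.7}
$$
$$
W_k\le\Delta D_k+\langle\xi_k,e_k\rangle+S_k. \tag{3.8}
$$
*Moreover,*
$$
W_k\ge\Delta(P+C)_k+\mu\|d_k\|^2-\langle Ad_k,e_k-q_k\rangle. \tag{3.9}
$$

*Proof.* Inequality (3.6) is $\Delta P_k\ge\langle v_k,d_k\rangle$, rewritten with (3.4) and $y^{k+1}-\tilde y^k=e_k+e_{k-1}-q_{k-1}$. Inequality (3.7) is $\Delta D_k\ge\langle u_k,e_k\rangle$. Inequality (3.8) is $D_{k+1}\ge\tilde D_{k+1}+\langle w_k-\xi_k,e_k-q_k\rangle$. Finally, (3.9) follows from $\Delta P_k\le\langle v_{k+1},d_k\rangle$, (2.2) and (3.4). ∎

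For $\sigma<1$, we distribute the coefficient $1-\sigma$ of $W_k$ among the three upper bounds.

**Definition 3.4.** Let $0\le\sigma<1$. Weights $\alpha,\beta,t\ge0$ are *admissible* if
$$
\alpha+\beta+t=1-\sigma,\qquad c_1:=c_{\chi_1}(\alpha)>0,\qquad c_2:=c_{\chi_2}(\beta)>0,
$$
and either $t=0$ or $t^2<2\theta c_2$. We then put $\zeta:=t/\sqrt{2\theta c_2}\in[0,1)$, with $\zeta:=0$ if $t=0$.

**Theorem 3.5.** *Assume (3.1). If $\sigma\ge1$, let $\alpha:=0$ and*
$$
\Lambda:=\frac{\sigma^2}{2\sigma-1}\Big(\frac1\tau+\frac1{2\gamma}\Big). \tag{3.10}
$$
*If $0\le\sigma<1$, suppose that $(\alpha,\beta,t)$ is admissible and let*
$$
\Lambda:=\frac1{c_1(1-\zeta)}\Big(\frac{(1+\beta\sigma)^2}{c_2\tau}+\frac{(1+\alpha)^2}{2\gamma}\Big). \tag{3.11}
$$
*If $\mu>\Lambda\|A\|^2$, then $(x^k,y^k)$ converges to a saddle point of (1.1). Moreover, for every $N\ge1$,*
$$
\mathcal G\Big(\frac1N\sum_{k=1}^N\big((1-\alpha)x^{k+1}+\alpha x^k\big),\ \frac1N\sum_{k=1}^N\tilde y^{k+1}\Big)\le\frac{V_1}N, \tag{3.12}
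$$
*where $V_1<\infty$ is defined in the proof.*

*Proof.* Let $G_k:=(1-\alpha)P_{k+1}+\alpha P_k+\tilde D_{k+1}\ge0$. We construct a sequence $V_k$ and a number $\varepsilon>0$ such that, for $k\ge1$,
$$
\Delta V_k+G_k\le-\varepsilon\big(\|d_k\|^2+\|e_k\|^2+\|q_k\|^2\big),\qquad V_k\ge E_k-|C_k|. \tag{3.13}
$$

**Case I: $\sigma\ge1$.** Put $V_k:=E_k-C_k+D_k+(\sigma-1)P_k$. Inserting (3.9) into (3.5) and using (2.2), we get
$$
\Delta V_k+G_k\le-\frac{(2\sigma-1)\mu}2\|d_k\|^2-\frac\tau2\|e_k\|^2-\gamma\|q_k\|^2+\sigma\langle Ad_k,e_k-q_k\rangle .
$$
Completing the squares in $e_k$ and $q_k$ shows that the right-hand side is negative definite when $\mu>\Lambda\|A\|^2$. This gives (3.13).

**Case II: $0\le\sigma<1$.** Let $\nu:=\sigma+\alpha=1-\beta-t\in[0,1]$ and
$$
U_k:=E_k+\nu(D_k-C_k)+\mu\mathcal R_\psi^\alpha(x^k,x^{k-1})+\tau\mathcal R_\varphi^\beta(y^k,y^{k-1}).
$$
In (3.5), bound $(1-\sigma)W_k$ by (3.6), (3.7) and (3.8) with weights $\alpha$, $\beta$ and $t$, respectively. Drop the term $-(1-t)S_k\le0$, and apply Lemma 2.2 to $\psi$ and $\varphi$. This yields
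$$
\Delta U_k+G_k\le-\frac{\mu c_1}2\|d_k\|^2-\frac{\tau c_2}2\|e_k\|^2-\langle\xi_k,q_k\rangle+t\langle\xi_k,e_k\rangle+X_k,
$$
where
$$
X_k:=\langle Ad_k,(1-\alpha)e_k-\alpha e_{k-1}\rangle-\beta\sigma\langle Ad_{k-1},e_k\rangle-\langle Ad_k,q_k-\alpha q_{k-1}\rangle .
$$
If $t>0$, then $\ell$ is finite and $t^2\ell\gamma=2\zeta^2c_2\tau$. Hence, by (2.2),
$$
t\langle\xi_k,e_k\rangle\le\frac{\zeta}{\ell\gamma}\|\xi_k\|^2+\frac{t^2\ell\gamma}{4\zeta}\|e_k\|^2\le\zeta\langle\xi_k,q_k\rangle+\frac{\zeta\tau c_2}2\|e_k\|^2 .
$$
Since $\langle\xi_k,q_k\rangle\ge\gamma\|q_k\|^2$, we obtain for every admissible $t\ge0$
$$
\Delta U_k+G_k\le-\frac{\mu c_1}2\|d_k\|^2-(1-\zeta)\Big(\frac{\tau c_2}2\|e_k\|^2+\gamma\|q_k\|^2\Big)+X_k. \tag{3.14}
$$

Choose $\lambda\in(0,1)$ with $\lambda\mu>\Lambda\|A\|^2$, and set
$$
\begin{gathered}
\eta_1:=\frac{\lambda(1-\zeta)c_2\tau}{1+\beta\sigma},\qquad\eta_2:=\frac{2\lambda(1-\zeta)\gamma}{1+\alpha},\\
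T_k:=\frac\alpha2\big(\eta_1\|e_{k-1}\|^2+\eta_2\|q_{k-1}\|^2\big)+\frac{\beta\sigma}{2\eta_1}\|Ad_{k-1}\|^2 .
\end{gathered}
$$
Young's inequality, with parameter $\eta_1$ for the terms containing $e$ and $\eta_2$ for those containing $q$, gives
$$
X_k+\Delta T_k\le\frac{1+\beta\sigma}2\Big(\eta_1\|e_k\|^2+\frac{\|Ad_k\|^2}{\eta_1}\Big)+\frac{1+\alpha}2\Big(\eta_2\|q_k\|^2+\frac{\|Ad_k\|^2}{\eta_2}\Big).
$$
Thus $V_k:=U_k+T_k$ satisfies
$$
\Delta V_k+G_k\le-\frac{c_1}2\Big(\mu-\frac{\Lambda\|A\|^2}\lambda\Big)\|d_k\|^2-(1-\lambda)(1-\zeta)\Big(\frac{\tau c_2}2\|e_k\|^2+\gamma\|q_k\|^2\Big),
$$
and (3.13) follows.

**Conclusion.** In both cases $\Lambda\ge1/\tau$, so $\|A\|<\sqrt{\mu\tau}$. Strong convexity gives $|C_k|\le\|A\|E_k/\sqrt{\mu\tau}$, and therefore
$$
V_k\ge\Big(1-\frac{\|A\|}{\sqrt{\mu\tau}}\Big)\Big(\frac\mu2\|x^k-\hat x\|^2+\frac\tau2\|y^k-\hat y\|^2\Big). \tag{3.15}
$$
Summing (3.13) gives $\sum_{k=1}^NG_k\le V_1$, and (3.12) follows from Jensen's inequality. Also, the iterates are bounded and $d_k,e_k,q_k\to0$.

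The gradients of the kernels are uniformly continuous on bounded sets, so the gradient differences in (3.3) tend to zero. Since subdifferentials have closed graphs, every cluster point $(x^\infty,y^\infty)$ satisfies $-A^\top y^\infty\in\partial f(x^\infty)$ and $Ax^\infty\in\partial g(y^\infty)$. It is therefore a saddle point.

Now take such a cluster point as $(\hat x,\hat y)$. The sequences $u_k,v_k$ are bounded, and
$$0\le P_k\le\langle v_k,x^k-\hat x\rangle,\qquad 0\le D_k\le\langle u_k,y^k-\hat y\rangle .$$
Hence every term of $V_k$ tends to zero along a subsequence converging to $(\hat x,\hat y)$. As $V_k$ is nonincreasing, $V_k\to0$, and (3.15) gives convergence of the whole sequence. ∎

It remains to find admissible weights. The next lemma completes the proof of Theorem 3.1(i).

**Lemma 3.6.** *If $0\le\sigma<1$, $\ell<\infty$ and $\theta>\theta^\star$, then admissible weights exist.*

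*Proof.* By (1.2), $\kappa$ is the infimum of $1-\sigma-\alpha$ over all $\alpha\in[0,1-\sigma]$ with $c_{\chi_1}(\alpha)>0$. We can therefore choose such an $\alpha$ for which $\bar\kappa:=1-\sigma-\alpha\in[0,1]$ satisfies
$$
2\theta>\bar\kappa^2-(1-\bar\kappa)^2/\chi_2 .
$$
If $\chi_2=\infty$ or $\bar\kappa<2\theta$, then $\bar\kappa^2<2\theta$, and we take $(\beta,t)=(0,\bar\kappa)$. Otherwise, let
$$
J:=1+2\theta(\chi_2-1),\qquad\beta:=\frac{\bar\kappa-2\theta}J\in[0,\bar\kappa],\qquad t:=\bar\kappa-\beta .
$$
Then
$$
2\theta c_{\chi_2}(\beta)-t^2=2\theta-\bar\kappa^2+2\beta(\bar\kappa-2\theta)-J\beta^2
=\frac{2\theta\chi_2}J\Big(2\theta-\bar\kappa^2+\frac{(1-\bar\kappa)^2}{\chi_2}\Big)>0 .
$$
In particular $c_{\chi_2}(\beta)>0$, so the weights are admissible. ∎

**Remark 3.7.** The hypothesis of [15, Theorem 3.2] cannot cover this range as a pointwise inequality. For Euclidean kernels, take $x^{k+1}=x^k$ and $\tilde y^{k+1}=(y^k+y^{k+1})/2$. The expression required there to be positive equals $\frac14(2\tau-\gamma)\|y^{k+1}-y^k\|^2$. This is nonpositive for $\theta\le1/2$, whatever $\mu$ is.

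## 4. Sharpness of the Threshold

In this section, we prove Theorem 3.1(ii). We assume that $\chi_1,\chi_2,\ell$ are finite and $0<\theta\le\theta^\star$. Then $0<\kappa<1$ and $(\chi_1,\chi_2)\ne(1,1)$.

Identify $\mathbb R^2$ with $\mathbb C$ and take $\phi=\frac\ell2|\cdot|^2$. On problem (3.2), we have $\tilde y^{k+1}=y^k+\frac\theta\tau x^k$, and Algorithm 1 is equivalent to
$$
\begin{aligned}
\mu\big(\nabla\psi(x^{k+1})-\nabla\psi(x^k)\big)&=-y^k-\tfrac\theta\tau x^k,\\
\tau\big(\nabla\varphi(y^{k+1})-\nabla\varphi(y^k)\big)&=x^{k+1}+\sigma(x^{k+1}-x^k).
\end{aligned} \tag{4.1}
$$
We look for orbits on regular polygons, along which $\nabla\psi(x^k)=ax^k$ and $\nabla\varphi(y^k)=y^k/b$ for complex constants $a,b$.

### 4.1. Rotating patterns

For $\delta>0$ and $s_1,s_2\in\mathbb C$ with positive real parts, we write
$$
z:=e^{2i\delta},\qquad a:=\frac{1+\chi_1s_1}{1+s_1},\qquad b:=\frac{1+s_2}{1+\chi_2s_2},\qquad c:=1+\sigma(1-\bar z).
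$$

**Definition 4.1.** A *pattern* for $\mu>0$ consists of an integer $p\ge3$ and nonzero numbers $s_1,s_2$ such that, with $\delta=\pi/p$,
$$
|\arg s_1|<\delta,\qquad|\arg s_2|<\delta,\qquad bc+\theta(1-\bar z)=4\mu\tau a\sin^2\delta. \tag{4.2}
$$

**Lemma 4.2.** *The set of $\mu$ that have a pattern is unbounded. If $\theta<\theta^\star$, it contains all sufficiently large $\mu$.*

*Proof.* For small $\delta>0$, $\lambda\in[0,1]$ and $r$ near $1$, let
$$
s_1=\frac{r\,e^{i\lambda\delta}}{\sqrt{\chi_1}},\qquad
s_2=\frac{r\sin((1-\kappa)\delta)}{\chi_2\sin(\kappa\delta)}\,e^{i\lambda\delta},\qquad
Z_\delta(\lambda,r):=\frac{bc+\theta(1-\bar z)}a .
$$
If $\delta=\pi/p$, $\lambda<1$ and $Z_\delta(\lambda,r)$ is real and positive, we obtain a pattern for $\mu=Z_\delta(\lambda,r)/(4\tau\sin^2\delta)$.

The function $Z$ extends smoothly to $\delta=0$, where its value $Z_0(r)=b/a$ is positive and independent of $\lambda$. It is strictly decreasing in $r$, because $(\chi_1,\chi_2)\ne(1,1)$. For $\lambda=0$, both $a$ and $b$ are positive, so
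$$
\operatorname{Im}Z_\delta(0,r)=(b\sigma+\theta)\sin(2\delta)/a\ge0. \tag{4.3}
$$

*Step 1: the sign at $\lambda=r=1$.* Put $\rho:=(\sqrt{\chi_1}-1)/(\sqrt{\chi_1}+1)$, so that $2\kappa=1+\rho-2\sigma$. Multiplying the numerator and the denominator of $a$ by $e^{-i\delta/2}$, and using the concavity of $\arctan$ on $[0,\infty)$, we find
$$
\arg a=2\arctan\big(\rho\tan(\delta/2)\big)\ge\rho\delta. \tag{4.4}
$$

Next, let $r_1:=\sin(\kappa\delta)/\sin\delta$ and $r_2:=\sin((1-\kappa)\delta)/\sin\delta$. The addition formulas give
$$1+\chi_2s_2=\frac{e^{i(1-\kappa)\delta}}{r_1},\qquad r_1^2-r_2^2=\frac{\sin((2\kappa-1)\delta)}{\sin\delta}.$$
Hence
$$
b=\frac1{\chi_2}+\Big(1-\frac1{\chi_2}\Big)r_1e^{-i(1-\kappa)\delta},\qquad
\operatorname{Im}\big(be^{i(1-2\kappa)\delta}\big)=-\Big(r_1^2-\frac{r_2^2}{\chi_2}\Big)\sin\delta. \tag{4.5}
$$

We claim that $r_1^2-r_2^2/\chi_2\ge2\theta^\star$. Recall that $\sin(\omega)/\omega$ decreases on $(0,\pi)$. If $\kappa\le1/2$, then $r_1/\kappa\ge r_2/(1-\kappa)\ge1$, and so
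$$
r_1^2-\frac{r_2^2}{\chi_2}\ge\frac{r_2^2}{(1-\kappa)^2}\,2\theta^\star\ge2\theta^\star .
$$
If $\kappa\ge1/2$, then $r_1^2\ge\kappa^2$ and $r_1^2-r_2^2\ge2\kappa-1$. Combining these two inequalities with weights $1-1/\chi_2$ and $1/\chi_2$ proves the claim.

We have $\operatorname{Re}c\ge1$ and $\operatorname{Im}c=\sigma\sin2\delta$. Thus $|c|\ge1$ and $0\le\arg c\le2\sigma\delta$, which gives $\arg c-\rho\delta\le(1-2\kappa)\delta$. All angles involved are $O(\delta)$, so the sine is increasing on their range. By (4.5) and the claim,
$$
\operatorname{Im}\big(e^{-i\rho\delta}bc\big)\le|c|\operatorname{Im}\big(be^{i(1-2\kappa)\delta}\big)\le-2\theta^\star\sin\delta. \tag{4.6}
$$
Since $\operatorname{Im}(e^{-i\rho\delta}(1-\bar z))=2\sin\delta\cos((1+\rho)\delta)$, it follows that
$$
\operatorname{Im}\Big(e^{-i\rho\delta}\big(bc+\theta(1-\bar z)\big)\Big)\le-2(\theta^\star-\theta\cos\delta)\sin\delta<0. \tag{4.7}
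$$
Together with (4.4), this shows that $\operatorname{Im}Z_\delta(1,1)<0$ for small $\delta$.

*Step 2: unboundedness.* By (4.3) and Step 1, for each large $p$ there is $\lambda_p\in[0,1)$ such that $Z_{\pi/p}(\lambda_p,1)$ is real. These values tend to $Z_0(1)>0$. The corresponding values of $\mu$ therefore tend to infinity.

*Step 3: the case $\theta<\theta^\star$.* The function $\delta^{-1}\operatorname{Im}Z_\delta(1,r)$ extends continuously to $\delta=0$. By (4.4) and (4.7), its value at $(\delta,r)=(0,1)$ is now negative. Hence, for some small $\varepsilon>0$,
$$
\operatorname{Im}Z_\delta(1,r)<0\qquad\text{whenever }|r-1|\le\varepsilon\text{ and }0<\delta\le\varepsilon .
$$
Choose numbers $Z_\pm$ with $Z_0(1+\varepsilon)<Z_-<Z_+<Z_0(1-\varepsilon)$. For small $\delta$ and all $\lambda\in[0,1]$,
$$\operatorname{Re}Z_\delta(\lambda,1-\varepsilon)>Z_+,\qquad\operatorname{Re}Z_\delta(\lambda,1+\varepsilon)<Z_- .$$
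By (4.3) and the Poincaré–Miranda theorem, $Z_\delta$ takes every value in $[Z_-,Z_+]$, necessarily at a point with $\lambda<1$. So, for large $p$, every $\mu$ in
$$
\Big[\frac{Z_-}{4\tau\sin^2(\pi/p)},\ \frac{Z_+}{4\tau\sin^2(\pi/p)}\Big]
$$
has a pattern. Consecutive intervals overlap for large $p$, so they cover a half-line. ∎

### 4.2. Construction of the kernels

We now realize countably many patterns with one kernel by placing them at different scales. We interpolate by a piecewise affine function and then smooth it, as is standard in convex interpolation [12].

**Lemma 4.3.** *To each triple $(p,s,v)$ with $p\ge3$, $s,v\in\mathbb C\setminus\{0\}$ and $|\arg s|<\pi/p$, one can assign a radius $\varepsilon\in(0,|v|)$ so that the following holds. Let $\chi\in[1,\infty)$, let $(p_j,s_j,v_j)_{j\ge1}$ be such triples with radii $\varepsilon_j$, and put $z_j=e^{2\pi i/p_j}$. For every sufficiently rapidly increasing sequence $R_j>0$, there is a $C^\infty$ function $h\in\mathcal K(\chi)$ with*
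$$
\nabla h(R_jz_j^kv_j+\eta)=\frac{1+\chi s_j}{1+s_j}R_jz_j^kv_j+\eta\qquad\text{for all }j,k\text{ and }|\eta|\le\varepsilon_jR_j. \tag{4.8}
$$

*Proof.* For one triple, put $z=e^{2\pi i/p}$, $u=v/(1+s)$ and
$$
H(w):=\max_{0\le k<p}\langle z^ksu,w\rangle-\tfrac12|u|^2\operatorname{Re}s .
$$
At $w=z^lu$, the $k$-th inner product equals $|u|^2\operatorname{Re}(sz^{k-l})$. Since $|\arg s|<\pi/p$, the maximum is attained only at $k=l$, and $H(z^lu)>0$. Choose $\varepsilon\in(0,|v|)$ so that, on the closed disk of radius $2\varepsilon$ about each $z^lu$, the function $H$ is positive and equals its $l$-th affine piece. Let $\Gamma$ be the union of these disks.

For the given sequence of triples, put $F_j(w):=R_j^2H_j(w/R_j)$. Then
$$
F_j(w)\le R_j|s_ju_j||w|-\tfrac12R_j^2|u_j|^2\operatorname{Re}s_j .
$$
Given $R_1,\dots,R_{j-1}$, the following therefore hold for all sufficiently large $R_j$:

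- $\varepsilon_jR_j\ge1$.
- $F_j\le0$ on $\{|w|\le j\}$ and on $R_i\Gamma_i$ for $i<j$.
- $F_i\le F_j$ on $R_j\Gamma_j$ for $i<j$. Indeed, on this set $F_i=O(R_j)$, whereas $F_j\ge R_j^2\min_{\Gamma_j}H_j$.

It follows that $F:=\max\{0,\sup_jF_j\}$ is finite and convex, and that $F=F_j$ on $R_j\Gamma_j$. Define
$$
h_0(x):=\tfrac12|x|^2+(\chi-1)\min_w\big\{F(w)+\tfrac12|x-w|^2\big\}.
$$
The minimum is the Moreau envelope of $F$. It is convex and has the $1$-Lipschitz gradient $x-\operatorname{prox}_F(x)$. Thus $h_0\in\mathcal K(\chi)$.

For $|\eta|<2\varepsilon_jR_j$, we have $\nabla F(R_jz_j^ku_j+\eta)=R_jz_j^ks_ju_j$, and hence
$$\operatorname{prox}_F(R_jz_j^kv_j+\eta)=R_jz_j^ku_j+\eta .$$
So $h_0$ satisfies the identity in (4.8) for all $|\eta|<2\varepsilon_jR_j$.

Finally, let $h$ be the convolution of $h_0$ with an even $C^\infty$ probability density supported in $\{|w|\le1/2\}$. This operation preserves $\mathcal K(\chi)$ and reproduces affine maps. Since $\varepsilon_jR_j\ge1$, (4.8) follows. ∎

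### 4.3. Attracting periodic orbits

*Proof of Theorem 3.1(ii).* Let $\underline\mu:=(1+\sigma+\theta)^2/(4\tau)$, and consider a pattern for some $\mu_0>\underline\mu$. Put $y^\circ:=bc/(\tau(1-\bar z))\ne0$. Since $(z-1)(1-\bar z)=-4\sin^2\delta$, (4.2) gives
$$
\mu_0a(z-1)=-y^\circ-\frac\theta\tau,\qquad\frac\tau b(z-1)y^\circ=z+\sigma(z-1). \tag{4.9}
$$
Let $\varepsilon<1$ be the smaller of the radii that Lemma 4.3 assigns to $(p,s_1,1)$ and $(p,s_2,y^\circ)$. Suppose for the moment that, for some $R>0$, all $k$ and all $|\eta|\le\varepsilon R$,
$$
\nabla\psi(Rz^k+\eta)=aRz^k+\eta,\qquad\nabla\varphi(Rz^ky^\circ+\eta)=Rz^ky^\circ/b+\eta. \tag{4.10}
$$

Consider sequences $(x^k,y^k)=Rz^k(1,y^\circ)+\boldsymbol\eta_k$ with $\boldsymbol\eta_k\in\mathbb C^2$ and $\|\boldsymbol\eta_k\|\le\varepsilon R$. By (4.9) and (4.10), such a sequence satisfies (4.1) if and only if
$$
\boldsymbol\eta_{k+1}=M_\mu\boldsymbol\eta_k+R\Big(\frac{\mu_0}\mu-1\Big)z^k\boldsymbol\omega, \tag{4.11}
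$$
where, with $\varrho:=1/(\mu\tau)$,
$$
M_\mu:=\begin{pmatrix}1-\theta\varrho&-1/\mu\\ \big(1-(1+\sigma)\theta\varrho\big)/\tau&1-(1+\sigma)\varrho\end{pmatrix},\qquad
\boldsymbol\omega:=a(z-1)\begin{pmatrix}1\\(1+\sigma)/\tau\end{pmatrix}.
$$
We compute
$$
\operatorname{tr}M_\mu=2-(1+\sigma+\theta)\varrho,\qquad\det M_\mu=1-(\sigma+\theta)\varrho. \tag{4.12}
$$
For $\mu>\underline\mu$, the discriminant $(1+\sigma+\theta)^2\varrho^2-4\varrho$ is negative. Both eigenvalues then have modulus $\sqrt{\det M_\mu}<1$.

Consequently, (4.11) has the exponentially stable periodic solution
$$
\boldsymbol\eta_k^\circ=R\Big(\frac{\mu_0}\mu-1\Big)z^k(zI-M_\mu)^{-1}\boldsymbol\omega .
$$
There is an open interval $I(\mu_0)\subset(\underline\mu,\infty)$, containing $\mu_0$ and independent of $R$, on which $\|\boldsymbol\eta^\circ_k\|\le\varepsilon R/2$. For $\mu\in I(\mu_0)$, every solution of (4.11) that starts close enough to $\boldsymbol\eta_0^\circ$ stays in the ball of radius $\varepsilon R$ and approaches $\boldsymbol\eta^\circ_k$. These solutions yield trajectories of Algorithm 1, because the subproblems have unique solutions. The primal component of the limiting orbit is a nonzero multiple of $z^k$, so the orbit has period $p$.

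It remains to arrange (4.10). By Lindelöf's theorem, countably many of the intervals $I(\mu_0)$ cover all $\mu_0>\underline\mu$ that have a pattern. Let $\Omega$ be their union. Apply Lemma 4.3 to the corresponding triples $(p,s_1,1)$ with $\chi=\chi_1$, and to the triples $(p,s_2,y^\circ)$ with $\chi=\chi_2$, using a common sequence $R_j$. The resulting kernels $\psi$ and $\varphi$ satisfy (4.10) for all the selected patterns. By Lemma 4.2, $\Omega$ is unbounded, and it contains a half-line if $\theta<\theta^\star$. ∎

**Remark 4.4.** The threshold is a worst-case statement over the classes in (3.1). Specially related kernels, such as $\gamma\phi=\tau\varphi$ in [8], may give convergence below it.

## 5. Consequences for Some First-Order Methods

### 5.1. Quadratic kernels and kernels without Lipschitz gradients

Theorem 3.5 and Lemma 3.6 allow $\chi_1$ and $\chi_2$ to be infinite. For finite $\ell$, the four extreme cases give the following sufficient conditions, where $s_+:=\max\{s,0\}$.

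| | $\varphi$ Euclidean | $\varphi\in\mathcal K(\infty)$ |
|---|---|---|
| $\psi$ Euclidean | $\theta>0$ | $\theta>\frac12(\frac12-\sigma)_+^2$ |
| $\psi\in\mathcal K(\infty)$ | $\theta>(\frac12-\sigma)_+$ | $\theta>\frac12(1-\sigma)_+^2$ |

None of these bounds can be lowered. If $\theta>0$ is strictly below one of them, then $\theta<\theta^\star$ for large finite condition numbers, and Theorem 3.1(ii) applies.

Any positive definite quadratic kernels $\psi,\varphi$ become Euclidean after linear changes of variables. Hence the TBDA with **three arbitrary positive definite quadratic kernels** converges for all $\sigma\ge0$ and $\gamma,\tau>0$, once $\mu$ is large enough.

### 5.2. Full extrapolation

For $\sigma=1$, Theorem 3.5 gives convergence for any three kernels in $\mathcal K(\infty)$ as soon as
$$
\mu>\Big(\frac1\tau+\frac1{2\gamma}\Big)\|A\|^2 .
$$
This can improve on [15] even for Euclidean kernels. For the ratio $\tau/\gamma=2/3$ tested there, it reads $\mu\gamma>2\|A\|^2$, whereas [15, Remark 3.3] requires $\mu\gamma>4\|A\|^2$.

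Case I of the proof never compares $e_k$ with $q_k$, so each dual kernel may be $1$-strongly convex with respect to its own norm. The condition then becomes
$$\mu>\frac{\|A\|_\varphi^2}\tau+\frac{\|A\|_\phi^2}{2\gamma},$$
where $\|A\|_\varphi$ and $\|A\|_\phi$ are the corresponding norms of the bilinear form $\langle Ax,y\rangle$.

For example, take Euclidean $\psi,\phi$ and $\varphi(y)=\frac12\langle y,(AA^\top+\epsilon I)y\rangle$. This choice is proposed in [15] in connection with the balanced augmented Lagrangian method [7]. Here $\|A\|_\varphi\le1$, so the condition $\mu>1/\tau+\|A\|^2/(2\gamma)$ suffices for every $\epsilon>0$ and every convex $g$.

### 5.3. The Bregman PDHG method

Replacing the prediction step in Algorithm 1 by $\tilde y^{k+1}:=y^k$ gives the Bregman PDHG method with extrapolation parameter $\sigma$. This corresponds to $\theta=0$.

**Theorem 5.1.** *Let $\chi_1,\chi_2\in[1,\infty)$, $\sigma\ge0$ and $\tau>0$. There is a constant $\Lambda$ such that the Bregman PDHG method converges to a saddle point for all problems (1.1), all $\psi\in\mathcal K(\chi_1)$ and $\varphi\in\mathcal K(\chi_2)$, all starting points and all $\mu>\Lambda\|A\|^2$, if and only if*
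$$
\sigma>\sigma^\star:=1-\frac1{1+\sqrt{\chi_1}}-\frac1{1+\sqrt{\chi_2}} .
$$

*Proof.* In Section 3.2, set $q_k=\xi_k=0$, $\tilde D_{k+1}=D_k$ and $S_k=0$. Inequalities (3.5), (3.6), (3.7) and (3.9) remain valid, since their proofs use only the last two inclusions in (3.3). If $\sigma^\star<\sigma<1$, there are admissible weights with $t=0$, so (3.8) is not needed. It is not needed for $\sigma\ge1$ either. The proof of Theorem 3.5 therefore applies, with all terms containing $\gamma$ or $\eta_2$ deleted.

If $0<\sigma\le\sigma^\star$, then $\theta^\star\ge0$, $0<\kappa<1$ and $(\chi_1,\chi_2)\neq(1,1)$. On (3.2), the method is (4.1) with $\theta=0$. In constructing an unbounded set $\Omega$, the positivity of $\theta$ was otherwise used only for the negativity in (4.7) and for $\det M_\mu<1$. Both now follow from $\sigma>0$. Indeed, $\arg c<2\sigma\delta$ makes the first inequality in (4.6) strict, and (4.12) gives $\det M_\mu=1-\sigma\varrho$. Hence attracting periodic orbits exist for arbitrarily large $\mu$.

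If $\sigma=0$, take Euclidean kernels on (3.2). The iteration matrix is $M_\mu$ with $\sigma=\theta=0$, which has determinant $1$. So not all trajectories tend to the unique saddle point $(0,0)$. ∎

For $\chi_1=\chi_2=1$, we recover the range $\sigma>0$ known from [1, 13], whose step size bounds are better than ours in that case. As $\chi_1,\chi_2\to\infty$, we have $\sigma^\star\to1$. Thus the value $\sigma=1$ used in [4] is the smallest nonnegative extrapolation parameter that works for all smooth strongly convex kernels.

## 6. Conclusions

We determined when the two dual kernels of the TBDA can be chosen independently within classes of smooth strongly convex functions. A small primal step size guarantees convergence exactly when $\theta>\theta^\star$. Otherwise, fixed $C^\infty$ kernels can produce attracting cycles on a planar bilinear problem. The same analysis gives the exact extrapolation threshold of the Bregman PDHG method.

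We do not claim that the constants (3.10) and (3.11) are optimal. The boundary case $\theta=\theta^\star$ with an infinite condition number remains open, and kernels with restricted domains, such as the entropy, lie outside assumption (3.1).
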